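# Nearest-Neighbor and Exponential Potential Function Decision Surfaces Can Coincide Along Lines Crossing at Any Angle

Claude

*Autonomous unpublished manuscript*

**Abstract** – Srihari, Snabb and White gave conditions under which the nearest-neighbor rule and the exponential potential function rule have the same decision surface. In their examples the hyperplanes of this surface are parallel or are the mirrors of a finite reflection group. Here a new family is constructed from distinct, equally weighted sample points. Three concurrent lines with angles $\theta,(\pi-\theta)/2,(\pi-\theta)/2$ are shown to be a common decision surface if and only if $\theta<\pi/2$. The common surfaces in $\mathbb R^d$ are then classified for samples in which no hyperplane lacking mirror symmetry is oblique to two others lacking it. They are exactly the orthogonal products of reflection arrangements, parallel families and the new three-line surfaces.

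Nearest-neighbor rule · Potential functions · Decision surfaces · Voronoi regions · Reflection groups

## 1. INTRODUCTION

A labelled sample defines both a nearest-neighbor (n-n) rule$^{(1)}$ and a potential function (pf) rule.$^{(2)}$ The first consults only the closest sample point, while the second adds a contribution from every point. For the exponential potential the second rule tends to the first as the width of the potential tends to zero.$^{(3)}$

Exact agreement at a fixed width was studied by Srihari, Snabb and White.$^{(4)}$ They found that a common decision surface consists of whole hyperplanes, each satisfying a weighting condition. Mirror symmetry of the sample ensures this condition, and they gave examples without symmetry having one hyperplane or two parallel ones. Wherever hyperplanes cross in their examples the sample is symmetric, so the angle is a rational multiple of $\pi$. Agranovsky and Quinto$^{(5)}$ proved a related rigidity theorem. In the plane, the common zeros of the Gaussian averages of *all* widths of a nonzero, compactly supported continuous function lie on equally spaced concurrent lines, apart from a finite set.

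Here we show that at a fixed width there is no restriction on the angle. Any two lines meeting at an acute angle, together with the bisector of their obtuse angle, are the common surface of a finite sample. No weights or repeated points are used. We then show that this is the only new factor that can occur in $\mathbb R^d$, provided no hyperplane lacking symmetry is oblique to two others lacking it. This restriction admits every example of Ref. 4 and every sample with at most two such hyperplanes.

Two ingredients are borrowed. Mirror pairs that force a Voronoi diagram to contain a given surface are used in mesh generation,$^{(6)}$ and closed circuits with vanishing line sums are the switching components of discrete tomography.$^{(7)}$ The main difficulty is to make the line sums vanish exactly when the only free quantities are the positions of distinct points.

## 2. THE TWO DECISION SURFACES

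*Notation*

A *sample* is a finite set $U=A\cup B$ of distinct points of $\mathbb R^d$, with label $\varepsilon=1$ on $A$ and $\varepsilon=-1$ on $B$. The classes need not have equal sizes. Fix $h>0$ and put
$$K(x,u)=e^{-h|x-u|^2},\qquad F(x)=\sum_{u\in U}\varepsilon(u)K(x,u).$$
The pf surface is the zero set of $F$. The n-n surface is the set of points equidistant from $A$ and $B$.

An *arrangement* $H$ is a finite set of hyperplanes $\ell_j=0$, identified with their union. The components of its complement are *chambers*. If both surfaces equal $H$, then $H$ is the *identity surface* of the sample. A hyperplane of $H$ is a *mirror* if reflection in it exchanges $A$ and $B$, and is *asymmetric* otherwise. Two hyperplanes are *oblique* if they are neither parallel nor perpendicular.

*Voronoi and weighting conditions*

**Lemma 1.** The n-n surface is $H$ if and only if

(i) $\varepsilon(u)=\operatorname{sgn}\prod_j\ell_j(u)$ on $U$, up to one overall sign, and

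(ii) no point of $H$ has a unique nearest sample point.

*Proof.* Let the n-n surface be $H$. Then (ii) is immediate, and the decision is constant on each chamber. At a generic point of a hyperplane $D$ of $H$, any two nearest sample points have bisector $D$. Hence there are exactly two, with opposite labels. The decision therefore changes across $D$, which gives (i).

Conversely, by (ii) the interior of each Voronoi region misses $H$, and so lies in one chamber. The sample points nearest to a point off $H$ thus lie in its chamber. By (i) there is no tie off $H$, and by continuity there is a tie on $H$. Q.E.D.

**Lemma 2** (Ref. 4, Appendix). $F$ vanishes on a hyperplane $D$ if and only if, for every line $\Lambda$ normal to $D$,
$$\sum_{u\in U\cap\Lambda}\varepsilon(u)\,e^{-h\operatorname{dist}(u,D)^2}=0.\tag{1}$$

If $D$ contains the origin, $\operatorname{dist}(u,D)^2$ may be replaced by $|u|^2$ in (1).

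We also use Descartes' rule for exponential sums.$^{(8)}$ On the line, a nonzero sum $\sum c_iK(x,y_i)$ with $y_0<\dots<y_k$ has no more zeros, counted with multiplicity, than $(c_i)$ has sign changes. Consequently, given $k$ distinct points, some such sum has simple zeros at exactly those points, and its coefficients are nonzero and alternate in sign.

*Reflections, parallel families and products*

A *reflection arrangement* consists of the reflecting hyperplanes of a finite reflection group. Given an orthogonal decomposition $\mathbb R^d=\bigoplus V_i$ and possibly empty arrangements $H_i$ in $V_i$, their *orthogonal product* consists of the hyperplanes $D+V_i^\perp$ with $D\in H_i$. The $H_i$ are its *factors*.

**Lemma 3.** Reflection arrangements and finite families of parallel hyperplanes are identity surfaces. So are orthogonal products of identity surfaces, and mirrors of the factors remain mirrors.

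*Proof.* For a product take $U\times U'$ with the product of the labels. The potentials multiply, and the nearest points are the pairs of nearest points. An empty factor is represented by a single point.

For a reflection group take the orbit of a point off the hyperplanes, labelled by determinant. This is the symmetric case of Ref. 4, and every hyperplane is a mirror. Lemma 1 applies. On each chamber $\pm F$ is a positive multiple of the Dirichlet heat kernel of the chamber,$^{(9)}$ and so does not vanish.

For a parallel family it suffices to treat points $t_1<\dots<t_p$ on a line. Choose $y_0<t_1<y_1<\dots<t_p<y_p$ with
$$\det\big(\partial K(t_j,y_i)/\partial y_i\big)_{i,j=1}^p\ne0.$$
This is possible because the $p$ functions $\partial K(t_j,y)/\partial y$ are analytic and linearly independent. Choose alternating $c_i$ with $\sum_i c_iK(t_j,y_i)=0$ for all $j$.

For a large integer $L$, place points of label $\operatorname{sgn}c_i$ at $y_i+l/L^2$ for $1\le l\le L|c_i|$. Add the points $t_j\pm\delta$, for a small fixed $\delta$, with the labels of their intervals. As $L\to\infty$ the equations $F(t_j)/L=0$ in $y_1,\dots,y_p$ converge in $C^1$ to a system with a nondegenerate solution. Hence they have a solution nearby. Lemma 1 gives the n-n surface, and Descartes' rule excludes further zeros of $F$. Q.E.D.

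## 3. IDENTITY AT AN ARBITRARY ANGLE

For $0<\theta<\pi$, let the *pencil* $H_\theta$ consist of three lines through the origin of $\mathbb R^2$ with consecutive angles $\theta,(\pi-\theta)/2,(\pi-\theta)/2$. The pencil $H_{\pi/3}$ is a reflection arrangement. In the following construction $\gamma=\cos\theta$ satisfies $0<\gamma<1$ and $\gamma\neq\frac12$.

*Samples as flows*

Take unit vectors $d_1,d_2$ with $d_1\cdot d_2=-\gamma$. Let $p(a,b)$ be the point whose inner products with $d_1,d_2$ are $a,b$. Then $H_\theta$ consists of
$$D_1=\mathbb Rd_1:\ b+\gamma a=0,\qquad D_2=\mathbb Rd_2:\ a+\gamma b=0,\qquad D_3:\ a=b.$$
We have
$$Q(a,b):=|p(a,b)|^2=\frac{a^2+b^2+2\gamma ab}{1-\gamma^2},\qquad |\tau d_1-p(a,b)|^2=\tau^2-2\tau a+Q(a,b).\tag{2}$$

Call an ordered pair of real numbers a *legal arc* $a\to b$ if
$$(b-a)(b+\gamma a)(a+\gamma b)>0.\tag{3}$$
A finite set of legal arcs defines a sample: each arc contributes $p(a,b)$ to $A$ and $p(b,a)$ to $B$. The classes have equal sizes, reflection in $D_3$ exchanges them, and condition (i) of Lemma 1 holds.

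The *flow* of an arc is $\omega(a,b)=e^{-hQ(a,b)}$. A set of arcs is *balanced* if inflow equals outflow at every vertex. This is condition (1) for $D_1$ and $D_2$.

The middle vertex of a path $t\to g\to t'$ is a *guard* if
$$t+t'=-2\gamma g.\tag{4}$$
In that case $p(g,t)$ and $p(g,t')$ are mirror images in $D_1$, and we call them *paired*. The two arcs have equal flow.

*A skeleton*

Fix $\gamma<M'<M<1$. To each $t\in[-M',M']$ assign a loop through $t$:
$$\begin{array}{ll}
-M\to t\to M\to-M &\text{if } |t|\le\gamma M/2,\\
-M\to0\to t\to M\to-M &\text{if } t\ge\gamma M/2,\\
-M\to t\to0\to M\to-M &\text{if } t\le-\gamma M/2.
\end{array}$$
All these arcs satisfy (3). The points they contribute, as $t$ ranges over $[-M',M']$, form a compact set $Z$ disjoint from $H_\theta$.

The *inner path* is
$$(1-2\gamma)r\to r\to-r\to-(1-2\gamma)r,\qquad r>0.$$
Its arcs are legal and both interior vertices are guards. Its six points have norm $\rho=r\sqrt{2/(1+\gamma)}$. Since $r>\gamma\rho$, we can choose $g_0$ slightly larger than $\rho$ with
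$$\rho^2-2g_0r<(1-2\gamma)g_0^2.\tag{5}$$
Scale $r,\rho,g_0$ down together until $r<\gamma M/2$, $g_0<1$, and $Z$ lies outside the closed disc of radius $3g_0$ about the origin.

For small $\delta>0$, take a finite $\delta$-dense subset of $\{g:g_0\le|g|\le1\}$ containing $\pm1$. For each member $g$ form the *outer path*
$$-\gamma g+\delta\to g\to-\gamma g-\delta.$$
For small $\delta$ its arcs are legal, $g$ is a guard, and its ends lie in $[-M',M']$. One of its arcs ascends and the other descends. The interval spanned by the descending arc contains the interval spanned by the ascending arc.

The inner and outer paths are the *guard paths*. Concatenate one loop for each end of each guard path. Add one or two copies of $-M\to0\to M\to-M$, so that the resulting closed walk has odd length. Each end of a guard path now has its own place in the walk.

By (4), the interior vertices of a guard path are linear functions of its ends. For the inner path this uses $4\gamma^2\ne1$. An *$\eta$-realization* is a finite set of arcs consisting of

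(a) *core arcs*, each with both endpoints within $\eta$ of those of an arc of the walk, and

(b) one copy of each guard path, with its ends moved by at most $\eta$ and its interior vertices determined by (4).

For small $\eta$ all these arcs are legal, and the containment of intervals for outer paths persists.

*Voronoi condition*

**Lemma 4.** If $\delta$ and then $\eta$ are small enough, every $\eta$-realization has n-n surface $H_\theta$.

*Proof.* By Lemma 1 and the symmetry in $D_3$, it suffices to show that no point $\tau d_1$ has a unique nearest sample point. A paired point cannot be uniquely nearest.

The six points of the inner path still have equal norms. The largest and smallest first coordinates among them belong to paired points. By (2), none of the six is uniquely nearest.

Every remaining unpaired point lies within $O(\delta+\eta)$ of
$$Z'=Z\cup\{gd_2:g_0\le|g|\le1\}.$$
We show that some paired point is nearer to $\tau d_1$. For $|\tau|\le 1$ the comparisons with $Z'$ have margins independent of $\delta$ and $\eta$, and so survive the perturbation. We take $\tau\ge0$; negative $\tau$ is treated in the same way.

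If $\tau\le g_0$, then $p(r,-r)$ is less than $2g_0$ from $\tau d_1$, while $Z$ is more than $2g_0$ away. Moreover, for $|g|\ge g_0$,
$$|\tau d_1-gd_2|^2-|\tau d_1-p(r,-r)|^2\ge g_0^2-2\gamma\tau g_0-\rho^2+2\tau r.$$
The right side is affine in $\tau$. It is positive at $\tau=0$, and at $\tau=g_0$ by (5).

If $g_0\le\tau\le1$, an outer path supplies a paired point within $O(\delta+\eta)$ of $\tau d_1$. This segment of $D_1$ is at positive distance from $Z'$.

If $\tau>1$, use a paired point of the guard near $1$. At $\tau=1$ it is nearer than all the remaining unpaired points, and its first coordinate is larger than theirs. By (2) it stays nearer. Q.E.D.

*Weighting condition*

Fix $\delta$ as in Lemma 4.

**Lemma 5.** For every small $\eta>0$ there are an $h>0$ and a balanced $\eta$-realization in which the total flow of the core arcs near $0\to M$ exceeds the number of arcs in the guard paths.

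The proof is given in the Appendix.

*Sign of the potential*

Balance makes $F$ vanish on $H_\theta$. It remains to exclude other zeros.

**Lemma 6.** For small $\eta$, the realization of Lemma 5 has pf surface $H_\theta$.

*Proof.* For $s<t$, neither a vertex, let $N(s,t)$ be the flow of the descending arcs that span $[s,t]$ minus that of the ascending arcs that span it. By balance,
$$N(s,t)=\text{net flow from }(s,t)\text{ to }(t,\infty)=\text{net flow from }(-\infty,s)\text{ to }(s,t).\tag{6}$$

First suppose that
$$-M+\eta<s<-\eta,\qquad \eta<t<M-\eta.\tag{7}$$
The core arcs near $0\to M$ then lead from $(s,t)$ to $(t,\infty)$. Only arcs of guard paths lead back, and each has flow at most $1$. Thus $N(s,t)>0$.

We claim that $N\ge0$ everywhere. By (3), a descending legal arc $a\to b$ satisfies $b<-\gamma a$ and $a>-\gamma b$, so $a>0>b$. In our realization $a>\eta$ and $b<-\eta$ when $\eta$ is small.

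Suppose $N(s,t)<0$. By (6) some descending arc enters $(s,t)$ from the right, and some descending arc leaves it to the left. The first gives $s<-\eta$ and $s<-\gamma t$. The second gives $t>\eta$ and $t>-\gamma s$. Hence
$$\max(|s|,t)<\min(|s|,t)/\gamma.$$
Each outer path contributes a nonnegative amount to $N$. So an ascending core arc, or an ascending arc of the inner path, spans $[s,t]$. Inspection of these arcs gives $\min(|s|,t)<\gamma M/2+\eta$. Then $\max(|s|,t)<M/2+\eta/\gamma<M-\eta$. So (7) holds, a contradiction.

Now write $2hx=\alpha d_1+\beta d_2$ and $E(a,b)=e^{\alpha a+\beta b}-e^{\alpha b+\beta a}$. Then
$$e^{h|x|^2}F(x)=\sum_{a\to b}\omega(a,b)E(a,b).$$
We have $\partial_1\partial_2E=\alpha\beta E$ and $E(a,a)=0$. Integration gives, for $a<b$,
$$E(a,b)=-\alpha\beta\iint_{a<s<t<b}E(s,t)\,ds\,dt-\Phi(b)+\Phi(a),$$
where $\Phi'(s)=(\partial_1E)(s,s)$. For descending arcs use $E(a,b)=-E(b,a)$. The terms in $\Phi$ cancel by balance, leaving
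$$e^{h|x|^2}F(x)=\alpha\beta\iint_{s<t}N(s,t)E(s,t)\,ds\,dt.$$
For $s<t$ the sign of $E(s,t)$ is that of $\beta-\alpha$. Since $N\ge0$, with strict inequality on (7), $F$ has the sign of $\alpha\beta(\beta-\alpha)$. This vanishes exactly on $H_\theta$. Q.E.D.

**Theorem 1.** For every $0<\theta<\pi/2$ and every $h>0$, the pencil $H_\theta$ is the identity surface of a sample of distinct points. The bisector $D_3$ is a mirror, so the classes have equal sizes.

*Proof.* Lemma 3 covers $\theta=\pi/3$. Otherwise Lemmas 4–6 give a sample for one value of $h$. Dilation about the origin preserves $H_\theta$ and gives every other value. Q.E.D.

For $\theta\ne\pi/3$ the lines $D_1$ and $D_2$ are necessarily asymmetric, since reflection in either fails to preserve $H_\theta$.

## 4. DETERMINATION OF IDENTITY SURFACES

*Excluded factors*

The next lemma assumes no symmetry of the sample.

**Lemma 7.** None of the following is an identity surface or a factor of one:

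(a) two oblique lines in a plane, taken alone, with the bisector of their acute angle, or with both bisectors;

(b) the hyperplanes $x_i=t$ $(t\in T)$ and $x_i=x_j$ $(i<j)$ in $\mathbb R^m$, where $m\ge2$ and $T\neq\emptyset$;

(c) the hyperplanes $x_i=t$ $(t\in T)$ and $x_i=\pm x_j$ $(i<j)$ in $\mathbb R^m$, where $m\ge2$ and $T=-T$ contains a nonzero number.

*Proof.* Let $H_0$ be a factor, lying in a subspace $V$. Project the sample to a set $U_0\subset V$. Let $\mu(u)$ count the preimages of $u$, and let $\sigma(u)$ be the sign of the product of the equations of $H_0$.

The equations of the other factors are constant along lines parallel to $V$. So (1) holds for $U_0$ and each hyperplane of $H_0$, with $\mu\sigma$ in place of $\varepsilon$. Condition (ii) of Lemma 1 also passes to $U_0$. Indeed, if $u$ is uniquely nearest to $x\in H_0$ and $(u,z)\in U$, then $(u,z)$ is uniquely nearest to $(x,z)$.

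(a) Take unit vectors $e_1,e_2$ along the lines, with $c=e_1\cdot e_2\in(0,1)$ and the origin at the crossing. Put $s=u\cdot e_1$ and $t=u\cdot e_2$. In the three cases, $\sigma$ is the sign of $(t-cs)(s-ct)$ multiplied by $1$, $s-t$ and $s^2-t^2$ respectively.

Let $\tau$ be the least value of $|s|$ or $|t|$ on $U_0$. After exchanging or negating $e_1,e_2$, we may assume that the line $t=\tau$ meets $U_0$. By (1), both signs of $\sigma$ occur on it.

Suppose a point $u\in U_0$ of this line lies in an acute sector. Then $u=\alpha e_1+\beta e_2$ with $\alpha,\beta>0$ and $\tau=c\alpha+\beta$. All other points of the closed disc with center $\alpha e_1$ and radius $\beta$ have $|t|<\tau$. So $u$ is uniquely nearest to $\alpha e_1\in H_0$, which is impossible.

Hence every point of $U_0$ on the line has $(t-cs)(s-ct)<0$, and also $|s|\ge|t|$. In the first and third cases $\sigma$ is therefore constant on these points, a contradiction.

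In the second case, summing (1) over the lines on which $s$ or $t$ is constant gives
$$\sum_{u\in U_0}\mu\,\sigma\, e^{-h|u|^2}(\operatorname{sgn}s-\operatorname{sgn}t)=0.$$
Every term with $\operatorname{sgn}s\ne\operatorname{sgn}t$ is negative, so $st>0$ throughout $U_0$. The points on $t=\tau$ then have $s>t$, and $\sigma$ is again constant on them.

(b), (c) Put $k=1$ in (b) and $k=2$ in (c). Choose $t_0\in T$, nonzero in (c). By Descartes' rule, some combination $f$ of the functions $K(t,\cdot)$, $t\in T$, has everywhere the sign of the polynomial
$$\frac{\prod_{t\in T}(x-t)}{x^k-t_0^k}.$$
Let $J(u)$ be the determinant whose $i$th row is
$$f(u_i)\Big(\frac1{u_i^k-t_0^k},\,1,\,u_i^k,\dots,u_i^{k(m-2)}\Big).$$
By Vandermonde's formula,
$$J(u)=\pm\prod_i\frac{f(u_i)}{u_i^k-t_0^k}\prod_{i<j}(u_j^k-u_i^k).$$
Thus $\sigma J$ is nonzero and of constant sign on $U_0$.

Expansion along the second column gives $J=\sum_if(u_i)J_i$, with $J_i$ independent of $u_i$. Applying (1) on the lines parallel to the $i$th axis gives $\sum_u\mu\sigma f(u_i)J_i=0$ for each $i$. Hence $\sum_u\mu\sigma J=0$, a contradiction. Q.E.D.

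**Corollary.** $H_\theta$ is an identity surface if and only if $\theta<\pi/2$.

*Proof.* Theorem 1 gives existence. Part (a) excludes $\theta>\pi/2$, and part (b) with $m=2$ and $T=\{0\}$ excludes $\theta=\pi/2$. Q.E.D.

*Necessary and sufficient conditions*

Consider the following condition on a sample that has an identity surface.

**(C)** No asymmetric hyperplane is oblique to two asymmetric hyperplanes.

**Theorem 2.** For every $h>0$, a nonempty arrangement in $\mathbb R^d$ is the identity surface of a sample satisfying (C) if and only if it is an orthogonal product of reflection arrangements, parallel families and pencils $H_\theta$ with $\theta<\pi/2$.

*Proof.* Lemma 3 and Theorem 1 realize every such product. Two oblique asymmetric hyperplanes occur there only as the lines $D_1,D_2$ of one pencil, so (C) holds.

Conversely, let $H$ be the identity surface of a sample satisfying (C). Reflection in a mirror fixes the centroid of $U$, which we take as origin. It permutes the mirrors, and it permutes the asymmetric hyperplanes. The mirrors therefore form a reflection arrangement, with group $W$.

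By (C), an oblique pair of asymmetric hyperplanes is perpendicular to every other asymmetric hyperplane. The normals of such a pair span a *plane*. The remaining asymmetric hyperplanes fall into parallel classes, each with a normal *axis*. These planes and axes are mutually orthogonal, and $W$ permutes them.

Let $R$ be the reflection in a mirror with normal $n$, and let $V$ be one of these subspaces. If $RV=V$, then $n\in V$ or $n\perp V$. If $RV\ne V$, then $v-Rv$ is a nonzero multiple of $n$ for every nonzero $v\in V$. In that case $V$ and $RV$ are axes, and the mirror is $x_i=\pm x_j$ in their coordinates.

It follows that $H$ is an orthogonal product of three kinds of factor: one in each plane, one in the span of each $W$-orbit of axes, and one in the orthogonal complement of all these. The last consists of mirrors and is a reflection arrangement.

The factor in a plane contains two oblique asymmetric lines. A mirror in this plane cannot preserve both, since both would then be perpendicular to it. So it exchanges them and is a bisector. By Lemma 7(a) the factor is a pencil with $\theta<\pi/2$.

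An orbit consisting of one axis gives a parallel family.

For an orbit of $m\ge2$ axes, the mirrors $x_i=\pm x_j$ define a connected graph on the axes. Choose the signs of the coordinates so that a spanning tree consists of mirrors $x_i=x_j$. Their reflections generate all permutations of the coordinates. Thus every $x_i=x_j$ is a mirror, and either all or none of the $x_i=-x_j$ are mirrors.

The other hyperplanes of this factor are $x_i=t$, with $t$ in a nonempty set $T$ independent of $i$. If the $x_i=-x_j$ occur, then $T=-T$. By Lemma 7(b) they do occur, and by Lemma 7(c) $T=\{0\}$. The factor is therefore the reflection arrangement of the signed permutations. Q.E.D.

## 5. RESULTS AND DISCUSSION

For the exponential potential at a fixed width, identity does not force hyperplanes to meet at rational multiples of $\pi$. Three lines suffice for any acute angle, and the range $\theta<\pi/2$ of the construction cannot be enlarged. In the plane, the surfaces possible under (C) are equally spaced concurrent lines, parallel families, rectangular grids, and the pencils with $\theta<\pi/2$.

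The samples of Theorem 1 come from an existence argument, and no attempt has been made to keep them small. When $h$ is algebraic and $\theta\ne\pi/3$, their coordinates cannot all be algebraic. Otherwise the Lindemann–Weierstrass theorem, applied to (1), would make every hyperplane a mirror.

Condition (C) is needed only for the classification in Theorem 2. We have not determined the identity surfaces without it. In particular, we do not know whether three concurrent lines with three different acute angles can be obtained from distinct, equally weighted points.

## APPENDIX

*Proof of Lemma 5*

Each vertex of the closed walk is replaced by a large block of nearby vertices. Consecutive blocks are joined by all possible arcs except those along one path. The omitted paths force the vertices to be distinct.

*Block sizes.* Write the walk as $x_1,\dots,x_\nu$, with $\nu$ odd and indices modulo $\nu$. Move the $x_k$ by less than $\eta/2$ so that the $x_k$ and the guards determined by them are all distinct, and so that
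$$\Delta=\det\big(\partial Q(x_k,x_{k+1})/\partial x_l\big)_{k,l}\ne0.$$
Both conditions hold generically. The vertices in question are distinct linear forms in $x$. Since $\nu$ is odd, $\Delta$ is a positive multiple of the nonzero polynomial
$$\prod_k(x_k+\gamma x_{k+1})+\prod_k(x_{k+1}+\gamma x_k).$$

Again because $\nu$ is odd, the equations
$$w_kw_{k+1}\,\omega(x_k,x_{k+1})=1,\qquad w_k=q_{k-1}+q_k\tag{8}$$
determine positive $w_k$ and real $q_k$ uniquely. As $h\to0$ we have $w_k\to1$ and $q_k\to\frac12$. Fix $h$ so small that all $q_k$ are positive and every arc allowed in an $\eta$-realization has flow in $(0.9,1]$.

Since $\Delta\ne0$, the map $x\mapsto w$ is a local diffeomorphism. A further small change of $x$ therefore makes all $w_k$ and $q_k$ rational.

*The graph.* Let $L$ be large, with every $Lq_k$ an integer. Take disjoint sets $Y_k$ and $Y_k'$ of sizes $Lq_k$ and $Lq_{k-1}$, and form the block $X_k=Y_k\cup Y_k'$ of size $Lw_k$. Choose a path $P_k$ that alternates between $Y_k$ and $Y'_{k+1}$ and visits each of their vertices once. It has one end in each set.

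Draw an arc from every vertex of $X_k$ to every vertex of $X_{k+1}$, omitting the edges of $P_k$. Attach a guard path that starts at place $k$ of the walk to the end of $P_k$ in $Y_k$. Attach one that finishes at place $k$ to the end of $P_{k-1}$ in $Y_k'$. Each block receives at most one attachment.

Give each block vertex $v$ a position $y_v$, and position the guards by (4). The guards are then balanced. The net inflow at $v\in X_k$ is $LG_k(y_v)+S_v$, where
$$G_k(z)=\frac1L\sum_{u\in X_{k-1}}\omega(y_u,z)-\frac1L\sum_{u\in X_{k+1}}\omega(z,y_u)$$
and $S_v$ corrects for omitted arcs and attachments. The correction lies in the following ranges:

| Vertex of $X_k$ | Range of $S_v$ |
|---|---|
| interior to $P_k$ | $(1.8,\,2]$ |
| unattached end of $P_k$ | $(0.9,\,1]$ |
| attached end | $(-0.1,\,0.1)$ |
| unattached end of $P_{k-1}$ | $[-1,\,-0.9)$ |
| interior to $P_{k-1}$ | $[-2,\,-1.8)$ |

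*Exact balance.* Let $\bar y_k$ be the mean position in $X_k$, and put $\lambda(y)=w_1w_2\,\omega(\bar y_1,\bar y_2)-1$. We solve
$$G_k(y_v)+\lambda(y)+S_v/L=0\qquad(v\in X_k,\ 1\le k\le\nu).\tag{9}$$
The net inflows sum to zero. Hence any solution has $\lambda=0$ and is balanced.

Let $\Psi(y)$ be the left side of (9) without $S_v/L$, and let $y^0$ place all of $X_k$ at $x_k$. By (8), $\Psi(y^0)=0$. Every vector is the sum of a vector with zero block means and a vector constant on blocks. The derivative $\Psi'(y^0)$ preserves these two subspaces.

On the first subspace it multiplies block $k$ by
$$G_k'(x_k)=\frac{2h\gamma\,(x_{k+1}-x_{k-1})}{(1-\gamma^2)\,w_k}\ne0.\tag{10}$$
On the second it is the derivative, with $w$ held fixed, of
$$x\mapsto\big((\phi_{k-1}-\phi_k)/w_k+\phi_1-1\big)_k,\qquad \phi_k=w_kw_{k+1}\,\omega(x_k,x_{k+1}).$$
For a vector in its kernel, multiplying by $w_k$ and summing gives $d\phi_1=0$. Then all $d\phi_k=0$, and the vector is zero because $\Delta\ne0$.

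Thus $\Psi'(y^0)^{-1}$ is bounded in the maximum norm, independently of $L$. So is the second derivative of $\Psi$, since the sums defining it are averages over blocks. The terms $S_v/L$ and their derivatives are $O(1/L)$ in the same norm. The contraction mapping theorem therefore gives, for large $L$, a solution of (9) with
$$y_v=x_k+O(1/L)\qquad(v\in X_k),$$
uniformly in $v$.

*Distinctness.* For large $L$ the guards and the different blocks are separated from one another. If two vertices of one block have the same position, they have the same $S_v$. By the table, both are then interior to the same path.

List the positions along that path as $z_1,\dots,z_{2m}$. Balance at an interior vertex reads
$$G(z_i)\pm\frac1L\big[\omega(z_i,z_{i-1})+\omega(z_i,z_{i+1})\big]=0,$$
where $G$ and the sign depend only on the parity of $i$.

Suppose $z_{c-j}=z_{c+j}$ with $j\ge1$, and put $e_l=z_{c-l}-z_{c+l}$. Whenever $c-l$ and $c+l$ are both interior, subtract their equations and apply the mean value theorem. For $l\ge1$ and large $L$ this gives
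$$e_l=\alpha_le_{l+1}+\beta_le_{l-1},\qquad 0<|\alpha_l|,|\beta_l|<\tfrac12.\tag{11}$$
The coefficients are $O(1/L)$ because $G'$ stays away from zero by (10). They are nonzero because, by (2) and (3), neither partial derivative of $\omega$ vanishes at a legal arc.

Since $e_0=e_j=0$, applying (11) where $|e_l|$ is largest shows that $e_l=0$ for $0\le l\le j$. Since $\alpha_l\ne0$, (11) then gives $e_{j+1}=0$, and so on, until $c-l$ or $c+l$ is an end of the path. These two indices have the same parity, whereas the ends $1$ and $2m$ do not. So an end and an interior vertex of one block have the same position, contrary to the table.

All vertices are therefore distinct, and the graph is a balanced $\eta$-realization. The total flow from each block to the next is $(1+o(1))L^2$, which exceeds the number of arcs in the guard paths for large $L$. Q.E.D.
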